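# Cross Validation and Maximum Likelihood for misspecified Gaussian processes: a characterization of the designs on which they are robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the designs of experiments on which Cross Validation (CV) and Maximum Likelihood (ML) give asymptotically calibrated Kriging variances whatever the covariance misspecification. CV has this property if and only if the design, seen from a uniformly chosen location, converges to a Poisson process. ML has it if and only if the design converges in the same sense to a Poisson process with an exponentially distributed intensity. Both characterizations hold in every dimension, in increasing-domain asymptotics and, for covariances of a common regularity, in fixed-domain asymptotics. The Poisson condition also governs the estimation of the prediction error and the choice of a model by CV. Consequently no design suits both estimators, and no design with a fill or separation distance of optimal order suits either. The maximin choice among $N_n$ Latin hypercubes of size $n$ suits CV if and only if $\log N_n=o(n)$.

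## 1. Introduction

A Kriging prediction and its predictive variance are computed from a covariance model that is seldom correct. Bachoc (2013) compared ML and CV numerically in this situation. CV gave the better predictive variances on independent uniform points and on Latin hypercubes selected by the maximin criterion. On a sparse grid the ranking was reversed. That paper closes by asking what makes a design of experiments (DOE) suitable for CV.

The theory developed since then starts from a given type of DOE. For well-specified models, Bachoc (2014) treats perturbed grids, and Bachoc, Lagnoux and Nguyen (2017) treat the exponential covariance on an interval. Under misspecification, Naslidnyk et al. (2023) and Karvonen and Bachoc (arXiv:2110.02810) show when an estimated variance has the right order of magnitude. The closest result to ours is that of Bachoc (2018): for independent uniform points in an increasing domain, CV asymptotically minimizes the integrated prediction error. The dependence of CV on the DOE is also debated in applications (Wadoux et al., 2021), and corrections have been proposed (Milà et al., 2022; Pronzato and Rendas, 2025). To our knowledge, no necessary and sufficient condition on the DOE is known for either estimator.

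We give such conditions, for arbitrary sequences of DOEs. They show that the robustness of CV belongs to the estimator and the DOE jointly. In particular, there are DOEs on which ML is robust and CV is not. An example is given by independent points of $[0,1]^d$ with density $-\log z_1$, the prediction point being uniform.

The difficult direction is necessity. By the Slivnyak–Mecke theorem (Mecke, 1967; Last and Penrose, 2017), a stationary point process is Poisson if *every* functional has the same mean at a deleted point as at an arbitrary location. Restricted families of functionals need not suffice. Second moments do not (Baddeley and Silverman, 1984), nor do nearest-neighbour distances (Bedford and van den Berg, 1997). We prove that Kriging variances do.

Section 2 sets the framework. Section 3 treats the variance hyper-parameter and Section 4 the choice of the correlation model. Section 5 applies the results to classical DOEs. The proofs are in the appendices.

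## 2. Framework for the comparison of designs

### 2.1. Estimators and criteria

A DOE is a set $Z_n$ of $n$ distinct points of $[0,1]^d$, where $n$ runs through an infinite set of integers. Put $h=n^{-1/d}$. The rescaled DOE $X_n=Z_n/h=\{x_1,\dots,x_n\}$ lies in the cube $\mathcal X_n=[0,1/h]^d$, of volume $n$. DOEs are deterministic. For random DOEs, our results apply to each realization.

A covariance is written $K=\phi+\tau^2\delta$. Here $\phi(x)=\int f(\omega)e^{i\omega\cdot x}d\omega$ has spectral density $f$, and the nugget $\tau^2$ is the variance of an independent noise on each observation. We write $K\preceq K'$ if $f\le f'$ and $\tau\le\tau'$.

The data $y$ are observations of a centered Gaussian process $Y$ under the *truth* $K_1\ne0$. Kriging uses the *model* $\sigma^2K_2$. Under $K_2$, let $\Gamma_2$ be the covariance matrix of $y$. Let $\hat y(x)$ and $c_x^2$ be the predictive mean and variance of a new observation at $x$, and let $\hat y_{i,-i}$ and $c^2_{i,-i}$ be their Leave-One-Out versions. The estimators are

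$$\hat\sigma^2_{ML}=\frac1n y^t\Gamma_2^{-1}y,\qquad \hat\sigma^2_{CV}=\frac1n\sum_{i=1}^n\frac{(y_i-\hat y_{i,-i})^2}{c^2_{i,-i}}.$$

With $L(x)=\tau_1^2+(Y(x)-\hat y(x))^2$, set

$$\sigma_*^2=\frac1n\int_{\mathcal X_n}\frac{L(x)}{c_x^2}dx,\qquad MSE=\frac1n\int_{\mathcal X_n}L(x)dx,\qquad LOO=\frac1n\sum_{i=1}^n(y_i-\hat y_{i,-i})^2.$$

**Definition 2.1.** An estimator $\hat\sigma^2$ is *calibrated* for $(K_1,K_2)$ if $|\log(\sigma_*^2/\hat\sigma^2)|\to0$ in probability.

This quantity is the Predictive Variance Adequation of Bachoc (2013), for an infinite test sample.

### 2.2. Asymptotic settings

*Increasing domain.* The covariances are fixed and the data are observed on $X_n$. The truth is any covariance as above. A model is a covariance with $\tau>0$, $f\ne0$ and

$$f(\omega+\omega')\le C(1+|\omega'|)^Nf(\omega)\tag{1}$$

for some $C,N$. Condition (1) holds for Matérn covariances, for power-exponential covariances with exponent below 2, and for their sums and tensor products.

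*Fixed domain.* The covariances are fixed, there is no nugget, and the data are observed on $Z_n$. Averages over $\mathcal X_n$ become averages over $[0,1]^d$. For $\nu>0$, let $\mathcal S_\nu$ be the class of covariances whose spectral density is $C^1$ and satisfies

$$f(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2},\qquad |\nabla\log f(\omega)|\le \frac{C}{1+|\omega|}.$$

It contains the Matérn covariances of regularity $\nu$ with arbitrary geometric anisotropy, and their finite sums. The estimators and $\sigma^2_*$ are unchanged if we work on $X_n$ with the rescaled covariances $h^{-2\nu}K_i(h\,\cdot)$, and we do so.

Finally, $\mathcal E$ denotes the *nested exponential* covariances $\sum_{j=1}^qa_je^{-b_j|x|}$, with $q\ge1$ and $a_j,b_j>0$.

### 2.3. Local law of a design

A configuration $\xi$ is a locally finite multiset of $\mathbb R^d$. Configurations carry the vague topology. We write $\xi(B_r)$ for the number of points in the ball $B_r$ centered at the origin, and $P(G)=\int G\,dP$.

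Let $U$ be uniform on $\mathcal X_n$ and $I$ uniform on $\{1,\dots,n\}$. Define

- $P_n$, the law of $X_n-U$, which is the DOE seen from a prediction point;
- $Q_n$, the law of $(X_n\setminus\{x_I\})-x_I$, which is the DOE seen from a deleted point.

Let $\Pi_\lambda$ be the law of the Poisson process of intensity $\lambda$, and let

$$\Pi_{\exp}=\int_0^\infty\Pi_\lambda\,e^{-\lambda}d\lambda .$$

## 3. Robust designs for the ML and CV variance estimators

**Theorem 3.1.** Let $(\hat\sigma^2,\Pi)$ be either $(\hat\sigma^2_{CV},\Pi_1)$ or $(\hat\sigma^2_{ML},\Pi_{\exp})$. For every $d\ge1$ and every sequence of DOEs, the following are equivalent.

1. $P_n\to\Pi$ weakly.
2. In increasing domain, $\hat\sigma^2$ is calibrated for every truth and every model.
3. In increasing domain, $\hat\sigma^2$ is calibrated whenever $K_1$ and $K_2$ are nested exponentials with positive nuggets.
4. In fixed domain, $\hat\sigma^2$ is calibrated for every $\nu>0$ and all $K_1,K_2\in\mathcal S_\nu$.
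5. In fixed domain, $\hat\sigma^2$ is calibrated for all isotropic $K_1,K_2\in\mathcal S_{1/2}$.

We then say that the DOEs *suit* the estimator. When they do not, failure is the typical case.

**Corollary 3.2.** Suppose that the DOEs do not suit $\hat\sigma^2$. Then, for all large $q$, $\hat\sigma^2$ fails to be calibrated in increasing domain for Lebesgue-almost every pair of $q$-term nested exponentials with nuggets.

Let us explain where the two laws come from. Let $c_K^2(\xi)$ be the Kriging variance, under $K$, of a new observation at the origin given observations on $\xi$. Write $c^2=c^2_{K_2}$, and let $e(\xi)$ be the mean square error under $K_1$ of the predictor built from $K_2$. Let $T$ be the random thinning that draws $u$ uniformly on $[0,1]$ and then keeps each point independently with probability $u$. Put $R_n=Q_n$ for CV and $R_n=TQ_n$ for ML. Then

$$\mathbb E\hat\sigma^2=R_n(e/c^2),\quad \mathbb E\sigma_*^2=P_n(e/c^2),\quad \mathbb E\,LOO=Q_n(e),\quad \mathbb E\,MSE=P_n(e).\tag{2}$$

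Only the ML formula needs a comment. For any ordering of the points, $y^t\Gamma_2^{-1}y$ is the sum of the squared standardized errors made in predicting each observation from its predecessors. Ordering the points by independent uniform marks gives (2). This averaging over orderings is that of Fong and Holmes (2020); see also Naslidnyk et al. (2023).

If $P_n\to\Pi_1$, then $Q_n$ has the same limit by the Slivnyak–Mecke theorem. If $P_n\to\Pi_{\exp}$, the limit of $Q_n$ is Poisson with an intensity of density $\lambda e^{-\lambda}$. Multiplying this intensity by a uniform variable gives back the exponential law. Thus, in both cases (see Lemma A.1),

$$P_n\to\Pi\quad\Longrightarrow\quad R_n\to\Pi.\tag{3}$$

The converse rests on the next proposition. Let $P$ be the law of a stationary point process of finite intensity $\alpha$. Fix a continuous, compactly supported probability density $\beta$. The reduced Palm measure $Q$ of $P$ has mass $\alpha$ and is defined by

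$$Q(G)=P(S_G),\qquad S_G(\xi)=\sum_{x\in\xi}\beta(x)\,G\big((\xi\setminus\{x\})-x\big).$$

Put $v_\phi=c^2_{\phi+\delta}-1$. Let $\mathcal E'$ be the set of covariances $e^{-|x|}\sum_{j=1}^q a_j(2+\cos(\omega_j\cdot x))$ with $a_j>0$. They satisfy (1).

**Proposition 3.3.**

(a) If $Q(\log(1+v_\phi))=P(\log(1+v_\phi))$ for all $\phi\in\mathcal E$, then $P=\Pi_1$.

(b) If $(TQ)(\log(1+v_\phi))=P(\log(1+v_\phi))$ for all $\phi\in\mathcal E$, then $P=\Pi_{\exp}$.

(c) Suppose that, for some $\kappa>0$ and all $\phi\in\mathcal E'$,
$$\phi(0)-Q(v_\phi)=\kappa\,\big(\phi(0)-P(v_\phi)\big).$$
If $\kappa=1$ or $P(\xi=\emptyset)=0$, then $P=\Pi_1$.

No simplicity, ergodicity or higher moment is assumed.

## 4. Robust designs for the choice of the correlation model

Correlation hyper-parameters are chosen by minimizing $LOO$. For this purpose a bias is harmless if it preserves the ranking of the models, so one might expect more DOEs to be admissible. This is not the case.

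Call the DOEs *well spread* if two quantities are bounded in probability: the distance from $U$ to $X_n$, and the number of points of $X_n$ within distance 1 of $x_I$. A *candidate* is either a model or the null predictor $\hat y=0$.

**Theorem 4.1.** In increasing domain, the following are equivalent.

1. $P_n\to\Pi_1$.
2. $LOO-MSE\to0$ in probability, for every truth and every model.
3. $LOO-MSE\to0$ in probability, for every well-specified model.
4. The DOEs are well spread and, for every truth and any two candidates, the $MSE$ of the one with the smaller $LOO$ exceeds that of the other by at most $o_p(1)$.

Under these conditions, $MSE$ converges in probability to a constant that depends only on $(K_1,K_2)$.

Independent uniform points satisfy condition 1. Hence a DOE that asymptotically improves on their prediction error, for even one pair $(K_1,K_2)$, does not suit CV.

## 5. Study of classical designs of experiments

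**Proposition 5.1.**

(a) Let the points be independent, with a density $p$ continuous on $(0,1)^d$. Almost surely, $P_n\to\int_{[0,1]^d}\Pi_{p(z)}dz$. In particular $p=1$ suits CV, and $p(z)=-\log z_1$ suits ML.

(b) Let $d\ge2$. Among $N_n$ independent Latin hypercube samples, let $Z_n$ be the one with the largest minimal distance. If $\log N_n=o(n)$, the DOEs almost surely suit CV. Otherwise they almost surely suit neither estimator.

(c) DOEs with fill distance $O(n^{-1/d})$ suit neither estimator. The same holds for DOEs with minimal distance at least a constant times $n^{-1/d}$, and for dyadic Smolyak sparse grids.

This accounts for the behaviour of CV on the three DOEs of Bachoc (2013), where $N_n=1000$. Part (c) covers regular grids, stratified samples on cubic cells and all quasi-uniform DOEs.

## 6. Conclusion

Each of the two estimators is robust for exactly one local law of the DOE, and space-filling DOEs have neither law.

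The proofs also give a criterion that can be computed before any observation is made. For CV it is

$$\frac1n\sum_{i=1}^n\log c^2_{i,-i}-\frac1n\int_{\mathcal X_n}\log c_x^2\,dx,$$

and for ML the first term is replaced by $n^{-1}\log\det\Gamma_2$. Its derivative with respect to the model, in the direction $K_1$, is the bias $\mathbb E(\hat\sigma^2-\sigma_*^2)$. It tends to zero for all nested exponentials with nuggets if and only if the DOEs suit the estimator.

The results have two limitations. They do not exclude that another DOE is adequate for one particular parametric family. Also, in fixed domain, sufficiency is proved only for covariances of equal regularity. If different regularities are allowed, our conditions remain necessary, but we do not claim that they are sufficient.

## Appendix A. Preliminary lemmas

A bounded function $G\ge0$ *vanishes on clusters* if, for every $\epsilon>0$, there are $r,m$ such that $G(\xi)\le\epsilon$ whenever $\xi(B_r)\ge m$. Averaging over the thinning $T$ preserves this property. It also preserves continuity, as is seen by coupling the thinnings.

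**Lemma A.1.** Every subsequence has a further subsequence along which $P_n\to P$, where $P$ is stationary with intensity $\alpha\le1$. Let $Q$ be its reduced Palm measure. Along this subsequence:

(a) $Q_n(G)\to Q(G)$ and $(TQ_n)(G)\to (TQ)(G)$ for every continuous $G$ that vanishes on clusters;

(b) if $\alpha=1$, then $Q_n\to Q$ and $TQ_n\to TQ$ weakly, and the distance between two independently and uniformly chosen points of $X_n$ tends to infinity in probability.

*Proof.* The mean measure of $P_n$ is at most Lebesgue measure, which gives tightness and $\alpha\le1$. A fixed translation changes the law of $U$ by $o(1)$ in total variation, which gives stationarity.

Let $G\ge0$ be bounded and continuous. Then $S_G$ is continuous and

$$Q_n(G)=\frac1n\int_{\mathbb R^d}S_G(X_n-u)\,du\ \ge\ P_n(S_G).$$

Hence $\liminf Q_n(G)\ge Q(G)$. If $\alpha=1$, applying this to $G$ and to $\sup G-G$ gives weak convergence. The counts $\xi(B_r)$ are then tight under $Q_n$, which completes (b).

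If $G$ vanishes on clusters, cover the support of $\beta$ by finitely many cells of diameter less than $r$. Separating the cells with more than $m$ points gives $S_G\le\epsilon S_1+C_\epsilon$. Outside $\mathcal X_n$, the integrand above is supported by a set of volume $o(n)$. Therefore $Q_n(G)\le\epsilon+P_n(\min(S_G,C_\epsilon))+o(1)$, and (a) follows. ∎

**Lemma A.2.** Let $K_1\preceq MK_2$. For finite $\xi$ and $t>0$,

$$0\le e-\frac{c^2_{K_2+tK_1}-c^2}{t}\le tM^2c^2.\tag{4}$$

The variance of a nonnegative quadratic form under $K_1$ is at most $M^2$ times its variance under $K_2$.

*Proof.* Write the error of any linear predictor as $\lambda+\eta$, where $\lambda$ is the $K_2$-Kriging error and $\eta$ is a combination of the data. Its variance under $K_2+tK_1$ is $c^2+\|\eta\|_{K_2}^2+t\|\lambda+\eta\|^2_{K_1}$, where the norms are standard deviations. This equals $c^2+te$ when $\eta=0$. It is always at least $c^2+te+\|\eta\|_{K_2}^2-2tMc\|\eta\|_{K_2}$, which gives (4).

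The variance of a form $A$ under a covariance $\Gamma$ is $2\,\mathrm{tr}\big((A^{1/2}\Gamma A^{1/2})^2\big)$, which is monotone in $\Gamma$. ∎

**Lemma A.3.** Let $M^{-1}K'\preceq K\preceq MK'$. If $\hat\sigma^2$ is calibrated for all pairs on the segment $[K',K]$, then $(R_n-P_n)\big(\log(c_K^2/c_{K'}^2)\big)\to0$.

*Proof.* For such pairs, $\hat\sigma^2$ and $\sigma_*^2$ are nonnegative Gaussian quadratic forms with means at most $M$, so they are bounded in $L^2$. Calibration and (2) therefore give $(R_n-P_n)(e/c^2)\to0$. The derivative of $\log c^2_{K'+t(K-K')}$ in $t$ is the difference of the ratios $e/c^2$ for the truths $K$ and $K'$. Integrate over $t\in[0,1]$ and use dominated convergence. ∎

From now on, $\zeta$ is a smooth radial function with values in $[0,1]$, equal to 1 near the origin and supported in $B_1$. Put $\zeta_r=\zeta(\cdot/r)$. The reproducing kernel norm of $u=\int\hat u(\omega)e^{i\omega\cdot x}d\omega$ is $\|u\|_\phi^2=\int|\hat u|^2/f$. For infinite $\xi$, $c^2_K(\xi)$ is the infimum over finite linear predictors.

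**Lemma A.4.** Let $K=\phi+\tau^2\delta$ be an increasing-domain model. Then $c_K^2-\tau^2$ is continuous, vanishes on clusters, and equals

$$\sup_u\Big\{2u(0)-\|u\|_\phi^2-\tau^{-2}\sum_{x\in\xi}u(x)^2\Big\},\tag{5}$$

where $u$ may be restricted to compactly supported functions.

*Proof.* For finite $\xi$, (5) follows by maximizing a quadratic. For infinite $\xi$, take a weak limit of the maximizers for $\xi\cap B_r$.

By (1), multiplication by $e^{i\omega\cdot x}$ has norm at most $C(1+|\omega|)^{N/2}$, and it is strongly continuous in $\omega$. Fourier inversion of $\zeta$ then gives $\zeta_ru\to u$ in norm. Since $|\zeta_ru|\le|u|$, compact supports suffice.

Thus $c_K^2$ is lower semicontinuous. As an infimum over finite predictors, it is also upper semicontinuous. Finally, averaging $m$ observations in $B_r$ gives $c_K^2-\tau^2\le2\sup_{B_r}(\phi(0)-\phi)+\tau^2/m$. ∎

By (4), when $K_1\preceq MK_2$, the function $e$ also extends to a bounded continuous function of $\xi$.

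## Appendix B. Proof of Proposition 3.3

We treat the three cases together, with the following notation.

| Case | $R$ | $m_k$ | $g(t)$ | $\mathbb G$ |
|---|---|---|---|---|
| (a) | $Q$ | $1$ | $\log(1+v_{t\phi})$ | $O(d)$ |
| (b) | $TQ$ | $1/(k+1)$ | $\log(1+v_{t\phi})$ | $O(d)$ |
| (c) | $Q/\kappa$ | $1/\kappa$ | $v_{t\phi}$ | $\{\pm I\}$ |

Averaging $P$ over the group $\mathbb G$ preserves the hypotheses. Until Step 8 we may therefore assume that $P$ is $\mathbb G$-invariant. The *class* $[x]$ of a vector is its $\mathbb G$-orbit. The class of a pair of points is that of their difference.

Let $\mu_k^P$ and $\mu_k^Q$ be the factorial moment measures. Those of $R$ are $m_k\mu_k^Q$. Campbell's formula gives

$$\mu^P_{k+1}(dx_0,\,x_0+dx)=dx_0\,\mu_k^Q(dx).\tag{6}$$

Hence $\mu_k^Q$, viewed as a measure on tuples $(x_0,\dots,x_k)$ modulo translations, is invariant under permutations of the $k+1$ points. We shall prove that

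$$\Delta_k:=m_k\mu_k^Q-\mu_k^P=0\qquad\text{for all }k\ge1.$$

If $\Delta_1=\dots=\Delta_{k-1}=0$, then (6) shows that $\mu_k^P$ is a multiple of Lebesgue measure. In that case $\Delta_k$ is also permutation invariant.

**Step 1: the intensity is one and all moments are finite.** For finite $\xi$, let $\mathbf k=(\phi(x))_{x\in\xi}$ and $\Phi=(\phi(x-x'))_{x,x'\in\xi}$. Diagonalizing $\Phi$ gives

$$v_{t\phi}=t\phi(0)-t^2\mathbf k^t(I+t\Phi)^{-1}\mathbf k=\int_{[0,\infty)}\frac t{1+t\lambda}\,\varsigma(d\lambda)$$

for a positive measure $\varsigma$ of mass $\phi(0)$. So $t\mapsto v_{t\phi}$ is a Bernstein function: its $m$-th derivative has sign $(-1)^{m-1}$. For $m\ge2$, the modulus of this derivative is largest at zero, where it equals $m!\,\mathbf k^t\Phi^{m-2}\mathbf k$.

We have $0<\phi(x)\le Ce^{-b|x|}$ for some $b>0$. The sums $W_m=\sum_{x\in\xi}e^{-b|x|/m}$ are finite almost everywhere under $P$, $Q$ and $R$. The above facts thus pass to infinite $\xi$ by monotone approximation, the derivatives being uniformly bounded.

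The function $\log(1+v_{t\phi})$ is also Bernstein, because all the terms in Faà di Bruno's formula have the same sign. In all three cases we obtain

$$C_m^{-1}\,\xi(B_1)^{m-1}\le|g^{(m)}(0)|\le C_m(1+W_m)^{m-1},\qquad m\ge2.$$

By monotone convergence, integrals of Bernstein functions can be differentiated under the integral at $0+$, infinite values being allowed. Apply the hypothesis to $t\phi$. The first derivative gives $\alpha=1$. The higher derivatives give $R(|g^{(m)}(0)|)=P(|g^{(m)}(0)|)$.

Suppose that counts in bounded sets have finite $P$-moments of order $m-1$. By stationarity and Minkowski's inequality, so does $W_m$. Hence $\xi(B_1)^{m-1}$ is integrable under $R$, and therefore under $Q$. By (6), counts have finite $P$-moments of order $m$. By induction and (6), all moments of the counts and of the $W_m$ are finite under $P$, $Q$ and $R$.

**Step 2: an identity for walks.** A *walk* is a closed path in $\xi\cup\{0\}$ that starts at the root $0$ and has distinct consecutive vertices. Suppose it consists of $j$ excursions from the root. Give it weight $1/j$ in cases (a) and (b), and weight $\mathbf 1_{j=1}$ in case (c).

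Let $A=\Phi-\phi(0)I$ and $s=t/(1+t\phi(0))$. Then

$$1+v_{t\phi}=(1+t\phi(0))(1-\gamma),\qquad\gamma=s^2\,\mathbf k^t(I+sA)^{-1}\mathbf k .$$

Consider $-\log(1-\gamma)$ in cases (a) and (b), and $\gamma$ in case (c). Its Taylor coefficient of $(-s)^m$ is the weighted sum of $\phi(z_1)\cdots\phi(z_m)$ over walks with steps $z_1,\dots,z_m$. By Step 1, this sum has the same integral under $R$ and $P$.

Polarize in $\phi$. We may replace the product by the symmetrization of $\prod_ie^{-b_i|z_i|}$ in cases (a) and (b), and of $\prod_ie^{-|z_i|}\cos(\omega_i\cdot z_i)$ in case (c). Uniqueness of Laplace and Fourier transforms yields

$$(R-P)\Big(\sum_{\text{walks of length }m}\text{weight}\times F([z_1],\dots,[z_m])\Big)=0\tag{7}$$

for every bounded symmetric Borel function $F$ with bounded support.

**Step 3: distinct pairs have distinct classes.** For $m=2$, (7) and $\mathbb G$-invariance give $\Delta_1=0$. In particular the process is simple.

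For $m=3$, the walks are triangles, described by triples $(z_1,z_2,z_3)$ of sum zero. The multiset of their classes determines the triple up to a permutation and a common element of $\mathbb G$. The measure $\Delta_2$ is invariant under this compact group of transformations. Hence $\Delta_2=0$.

For $m=4$, walks that visit at most two points of $\xi$ now contribute zero to (7). The other walks are quadrilaterals. Since $\mu_3^P$ is a multiple of Lebesgue measure, (7) shows that $\mu_3^Q$-almost every quadrilateral has four sides of distinct classes.

Two distinct pairs of points are two sides of a triangle or opposite sides of a quadrilateral. So, $P$-almost surely, distinct pairs of $\xi$ have distinct classes. The same then holds for $\xi\cup\{0\}$ under $Q$ and $R$. It also holds for $\xi\cup\{0\}$ under $P$, because $\mu_1^P,\mu_2^P,\mu_3^P$ are absolutely continuous.

**Step 4: an identity for graphs.** Fix a finite set $E$ of labels and a bounded Borel set $B$ of $E$-tuples of classes. Let $H$ run over the isomorphism types of connected rooted simple graphs whose edges are labelled bijectively by $E$. Let $N_H$ count the labelled copies of $H$ in $\xi\cup\{0\}$, rooted at $0$, whose tuple of edge classes lies in $B$. Put $\beta_H=(R-P)(N_H)$.

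Attach a variable $t_e$ to each label. Let $A_H$ be the weighted adjacency matrix and $p_H=\det(I+A_H)$. With $H-0$ the graph deprived of its root, set

$$g_H=\log p_{H-0}-\log p_H\quad\text{in cases (a), (b)},\qquad g_H=1-\frac{p_H}{p_{H-0}}\quad\text{in case (c)}.$$

As in Step 2, $g_H$ is the generating series of the weighted walks on $H$, in the variables $-t_e$.

Fix integers $n_e\ge1$. In (7), let $F$ count the tuples $(\ell_e)\in B$ with distinct entries such that the multiset of step classes consists of $n_e$ copies of each $\ell_e$. By Step 3, a class identifies at most one pair of points. Therefore

$$\sum_H\beta_H\,\Big[\prod_{e\in E}t_e^{n_e}\Big]g_H=0\qquad\text{whenever all }n_e\ge1,\tag{8}$$

where the brackets extract a coefficient.

**Step 5: an algebraic fact.** Let $p$ be the polynomial of the labelled complete graph on $N\ge3$ vertices. It has total degree $N$, and degree 2 in each variable.

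*Claim.* The polynomial $p$ is irreducible. If the labels of a graph $H$ are among those of the complete graph and $p$ divides $p_H$, then $H$ is that labelled complete graph, up to isolated vertices.

As a polynomial in the variables at one vertex, over the field generated by the others, $p$ is a quadratic whose homogenization has rank $N\ge3$. It is thus irreducible over that field. So, in a factorization $p=q_1q_2$, one factor is free of the variables at any given vertex. This factor is the same for any two vertices $i,j$, since $p$ depends on $t_{ij}$. It is therefore constant.

Suppose that $p$ divides $p_H$. Since $p_H$ has degree at most 2 in each variable and constant term 1, we have $p_H=p$. The coefficient of $t_e^2t_{e'}^2$ shows whether two edges are disjoint. That of $t_et_{e'}t_{e''}$ shows whether three edges form a triangle.

We conclude as in Whitney (1932). For fixed $i$, the edges of $H$ labelled $ij$ meet pairwise and contain no triangle, so they share a vertex $w_i$. The $w_i$ are distinct, because the edges labelled $ij,il,jl$ form a triangle. Hence the edge labelled $ij$ joins $w_i$ and $w_j$. This proves the claim.

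In Steps 6 and 7, let $k\ge3$ and assume $\Delta_1=\dots=\Delta_{k-1}=0$.

**Step 6: induction in cases (a) and (b).** Let $E$ be the edge set of the complete graph on $\{0,\dots,k\}$, with polynomial $p$. By inclusion–exclusion, (8) reads

$$\sum_H\beta_H\sum_{E'\subset E}(-1)^{|E\setminus E'|}\,g_H\big|_{t_e=0,\ e\notin E'}=0.$$

This is a linear relation between logarithms of polynomials. Logarithms of distinct irreducible polynomials with constant term 1 are linearly independent, so the coefficient of $\log p$ vanishes.

By Step 5, only the complete graph contributes to this coefficient, with its $k+1$ possible roots. By permutation invariance, each of these has

$$\beta_H=\Delta_k\{([x_i-x_j])_{0\le i<j\le k}\in B\}.$$

This quantity is thus zero for every $B$. Labelled distances determine a tuple up to an isometry, and $\Delta_k$ is $O(d)$-invariant. Hence $\Delta_k=0$.

**Step 7: induction in case (c).** Let $E_0$ be the edge set of the complete graph on $\{1,\dots,k\}$. Let $\Sigma$ be the identity plus its weighted adjacency matrix, and $p=\det\Sigma$.

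First take $E=E_0\cup\{a\}$ and $n_a=2$ in (8), and apply inclusion–exclusion over $E_0$. This gives a linear relation between rational functions. By Step 5, a denominator can be divisible by $p$ only if the edges labelled by $E_0$ are all kept, avoid the root and form the complete graph. The edge $a$ then joins the root to some vertex $i$, and the term is $\beta_i(\Sigma^{-1})_{ii}$, where $\beta_i$ is the corresponding $\beta_H$.

Hence $p$ divides $\sum_i\beta_i\,\mathrm{adj}(\Sigma)_{ii}$. This polynomial has degree less than $k$, so it is zero. The coefficient of $t_{ij}^2$ in $\sum_i\beta_i(\Sigma^{-1})_{ii}$ gives $\beta_i+\beta_j=0$ for $i\ne j$. Since $k\ge3$, we get $\beta_1=0$.

Next take $E=E_0\cup\{a,b\}$ and $n_a=n_b=1$. An excursion uses edges at the root exactly twice. So the terms that can have a pole along $p=0$ are those in which $a$ and $b$ join the root to two vertices $i\ne j$ of the complete graph. They equal $2\beta_{ij}(\Sigma^{-1})_{ij}$. Their sum vanishes as before, and the coefficient of $t_{12}$ gives $\beta_{12}+\beta_{21}=0$.

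We now interpret these two identities, which hold for every $B$. The classes $[x_i-x_j]$, $1\le i<j\le k$, determine $(x_1,\dots,x_k)$ up to translation and a global sign. Given these points, $[x_0-x_1]$ determines $x_0$ up to the involution

$$\iota:\ x_0\mapsto2x_1-x_0.$$

The ordered pair $([x_0-x_1],[x_0-x_2])$ determines $x_0$, and its entries are exchanged by the involution

$$\iota':\ x_0\mapsto x_1+x_2-x_0.$$

The two identities therefore say that $\iota$ and $\iota'$ each map $\Delta_k$ to $-\Delta_k$. The exchange $\pi$ of $x_0$ and $x_2$ preserves $\Delta_k$.

In the coordinates $(u,w)=(x_0-x_1,x_2-x_1)$, with the other points fixed,

$$\pi\iota(u,w)=(w,-u),\qquad\pi\iota'(u,w)=(w,w-u).$$

Both $(\pi\iota)^2$ and $(\pi\iota')^3$ equal the map $(u,w)\mapsto(-u,-w)$. The first preserves $\Delta_k$ and the second changes its sign. Hence $\Delta_k=0$.

**Step 8: identification of the law.** By (6), $\mu_k^P$ has constant density $(m_1\cdots m_{k-1})^{-1}$. In the three cases this is $1$, $k!$ and $\kappa^{k-1}$. Counts thus have an exponential moment, and the moments determine the law. We obtain $\Pi_1$ in case (a) and $\Pi_{\exp}$ in case (b).

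In case (c), inclusion–exclusion gives $P(\xi(B_r)=0)=1-\kappa^{-1}(1-e^{-\kappa|B_r|})$. So $P(\xi=\emptyset)=1-1/\kappa$. Under either assumption, $\kappa=1$ and $P=\Pi_1$.

It remains to remove the averaging over $\mathbb G$. The ergodic components of the averaged law are Poisson. By uniqueness of the ergodic decomposition, the same holds for almost every $\mathbb G$-image of the original law. Such an image is a mixture of Poisson laws, hence $\mathbb G$-invariant. So the original law equals its average. ∎

## Appendix C. Proofs in increasing domain

**Lemma C.1.** For any DOEs, truth and model, each of $\hat\sigma^2_{ML}$, $\hat\sigma^2_{CV}$, $LOO$, $\sigma_*^2$ and $MSE$ differs from its mean by $o(1)$ in $L^1$. Replacing $f_1$ by $\min(f_1,Mf_2)$ changes these means by amounts that tend to zero as $M\to\infty$, uniformly in $n$.

*Proof.* By (1) and integrability, $f_2$ is positive and bounded. All Kriging variances lie between $\tau_2^2$ and $\tau_2^2+\phi_2(0)$. We also have $y_i-\hat y_{i,-i}=c^2_{i,-i}(\Gamma_2^{-1}y)_i$. So the first three statistics have the form $n^{-1}y^tAy$ with $0\preceq A\preceq C\Gamma_2^{-1}\preceq C'I$.

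Since $f_2$ is bounded, $\phi_2*\phi_2\preceq C\phi_2$. The Kriging weights $w_x$ therefore satisfy $\int w_xw_x^t\,dx\preceq C\Gamma_2^{-1}$. It follows that all five means are at most $C(\phi_1(0)+\tau_1^2)$, with $C$ depending only on the model.

Under $K_2$, the first three variances are $O(1/n)$. So are the last two, because the covariance operator of $Y-\hat y$ is dominated by that of $Y$, whose squared Hilbert–Schmidt norm on $\mathcal X_n$ is $O(n)$. By Lemma A.2, the same holds whenever $K_1\preceq MK_2$.

In general, split $Y$ into independent processes with spectral densities $\min(f_1,Mf_2)$ and $(f_1-Mf_2)_+$. The variance of the second tends to zero as $M\to\infty$. The bound on the means and the Cauchy–Schwarz inequality show that its effect is small in $L^1$, uniformly in $n$. ∎

**Theorem 3.1, 1 ⇒ 2 ⇒ 3.** Suppose first that $K_1\preceq MK_2$. Then $e/c^2$ is bounded and continuous. By (2) and (3), both $\mathbb E\hat\sigma^2$ and $\mathbb E\sigma_*^2$ tend to $\Pi(e/c^2)$. This limit is positive, because $e(\emptyset)>0$ and the empty configuration is in the support of $\Pi$.

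The means are increasing in $K_1$, so Lemma C.1 gives a common positive limit for every truth. It also gives convergence in probability. Statement 3 is a special case of statement 2.

**Theorem 3.1, 3 ⇒ 1.** Let $\phi\in\mathcal E$. Apply Lemma A.3 to $\phi+\delta$ and $t\phi+\delta$. Since $0\le v_{t\phi}\le t\phi(0)$, letting $t\to0$ gives $(R_n-P_n)(\log(1+v_\phi))\to0$. By Lemmas A.1 and A.4, every limit point of $P_n$ satisfies the hypothesis of Proposition 3.3(a) or (b). Hence $P_n\to\Pi$. ∎

**Corollary 3.2.** The last argument uses only the convergence of the biases $(R_n-P_n)(e/c^2)$. If the DOEs do not suit $\hat\sigma^2$, the bias therefore has a nonzero limit along a subsequence, for some pair of nested exponentials with nuggets. By splitting terms, both covariances can be written with $q$ terms for every large $q$.

With covariance matrices taken on $\{0\}\cup\xi$,

$$e/c^2=(\Gamma_2^{-1}\Gamma_1\Gamma_2^{-1})_{00}\big/(\Gamma_2^{-1})_{00}.$$

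A small complex perturbation of the parameters changes the spectral densities and nuggets by a uniformly small relative amount. Thus, with $\Gamma$ the unperturbed model matrix, $\Gamma^{-1/2}\Gamma_2\Gamma^{-1/2}$ stays close to $I$ and $\Gamma^{-1/2}\Gamma_1\Gamma^{-1/2}$ stays bounded, uniformly in $\xi$.

The biases are therefore holomorphic and locally uniformly bounded near the connected set of positive parameters. By Montel's theorem, a further subsequence converges to a real-analytic function. This function is not identically zero, so it is nonzero almost everywhere. Where it is nonzero, calibration fails, by the proof of Lemma A.3. ∎

**Theorem 4.1.** We begin with the null predictor. Suppose that two random points of $X_n$ are far apart, as in Lemma A.1(b). Since $\phi_1$ tends to zero at infinity, a variance computation shows that $LOO$ and $MSE$ for the null predictor both tend to $s_1:=\phi_1(0)+\tau_1^2$.

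Assume statement 1. As above, $LOO$ and $MSE$ for a model have the same limit. It equals $\Pi_1(e)$ when $K_1\preceq MK_2$, and Lemma C.1 covers the other truths. This proves statements 2 and 4 and the last assertion. Statement 2 implies statement 3.

Assume statement 3. By Lemmas C.1, A.1 and A.4, every limit point satisfies $Q(v_\phi)=P(v_\phi)$ for all $\phi\in\mathcal E'$. Proposition 3.3(c) with $\kappa=1$ gives statement 1.

Finally assume statement 4, and let $P$ be a limit point. As the DOEs are well spread, $P(\xi=\emptyset)=0$. Also $\alpha=1$: apply Lemma A.1(a) to a continuous $G\le1$ that equals 1 when $\xi(B_1)\le m$ and 0 when $\xi(B_{1/2})>m$, and let $m\to\infty$. By stationarity, $\xi$ is almost surely infinite under $P$ and $Q$.

Let $\mathcal C$ be the convex cone of models $\phi+\tau^2\delta$ with $\phi\in\mathcal E'$. Take a model $K\in\mathcal C$, and a truth $K_1$ that is in $\mathcal C$ or is a pure nugget. The limiting gains of $K$ over the null predictor, in $LOO$ and in $MSE$, are

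$$a(K_1,K)=s_1-Q(e),\qquad b(K_1,K)=s_1-P(e).$$

They are linear in $K_1$, and statement 4 gives $ab\ge0$. By (4), they are the derivatives in the direction $K_1$ of the convex functions

$$G_Q(K)=a(K,K),\qquad G_P(K)=b(K,K).$$

These two functions are positive, because $\phi>0$ and $\xi\ne\emptyset$. They tend to zero as $\tau\to\infty$ with $\phi$ fixed, by (5). Hence $a(\delta,K)<0$ and $b(\delta,K)<0$.

For fixed $K$, the pairs $(a,b)$ thus form a convex cone contained in $\{ab\ge0\}$, which meets both the open positive and the open negative quadrant. Such a cone lies on a line. Consequently

$$a(K_1,K)/G_Q(K)=b(K_1,K)/G_P(K).$$

So $G_Q/G_P$ is constant on every ray $K+tK_1$. Any $K,K_1\in\mathcal C$ are joined to $K+K_1$ by such rays, so this ratio is a constant $\kappa$ on $\mathcal C$. Proposition 3.3(c) gives $P=\Pi_1$. ∎

## Appendix D. Proofs in fixed domain

### D.1. Theorem 3.1, 1 ⇒ 4 ⇒ 5

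Let $s=\nu+d/2$, let $k\ge s$ be an integer, and put $|u|_s^2=\int|\omega|^{2s}|\hat u|^2$.

**Lemma D.1.** There are $\eta,C>0$ such that $\|\zeta u\|_{H^s}\le C|u|_s$ whenever $u\in H^s$ vanishes on an $\eta$-net of $B_1$.

*Proof.* Write $u=u'+u''$, with frequencies $|\omega|\le1$ and $|\omega|>1$. The $H^s$ and uniform norms of $u''$ are $O(|u|_s)$. So are the uniform norms of the derivatives of order $k$ of $u'$. Let $p$ be the Taylor polynomial of degree $k-1$ of $u'$ at zero. Then $u'-p=O(|u|_s)$ in $C^k(B_1)$, and hence $p=O(|u|_s)$ on the net. For small $\eta$, this bounds all the coefficients of $p$. Thus $\|\zeta u'\|_{H^k}=O(|u|_s)$, and the lemma follows. ∎

For $K\in\mathcal S_\nu$, the rescaled spectral densities $f_n$ are uniformly comparable to $(h^2+|\omega|^2)^{-s}$. By the Arzelà–Ascoli theorem, every subsequence has a further one along which $f_n\to f_\infty\asymp|\omega|^{-2s}$ away from the origin. Let $\|\cdot\|_{(n)}$ and $\|\cdot\|_{(\infty)}$ be the associated norms, and $c_n^2$ the Kriging variance for $f_n$. The next lemma is a form of the screening effect (see Stein, 2011).

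**Lemma D.2.** Let $\xi$ be simple, with $0\notin\xi$, and suppose that $\xi/r$ becomes dense in $B_1$ as $r\to\infty$. If finite configurations $\xi_n$ tend to $\xi$, then $1/c_n^2(\xi_n)$ tends to

$$\mathcal I(\xi)=\inf\big\{\|u\|_{(\infty)}^2:\ u\in H^s\text{ compactly supported},\ u(0)=1,\ u|_\xi=0\big\}\in(0,\infty).$$

*Proof.* Recall that $1/c_n^2(\xi_n)$ is the minimum of $\|u\|_{(n)}^2$ subject to $u(0)=1$ and $u|_{\xi_n}=0$. A competitor for $\mathcal I(\xi)$ can be made to vanish on $\xi_n$ by subtracting finitely many bumps of fixed width and vanishing height. Dominated convergence gives $\limsup1/c_n^2\le\mathcal I(\xi)<\infty$.

Conversely, let $u_n$ be the minimizers, along a subsequence attaining the lower limit. Then $|u_n|_s\le C$. By Lemma D.1 and scaling, for each large $r$ and all large $n$,

$$|\zeta_ru_n|_s\le C|u_n|_s,\qquad\|\zeta_ru_n\|_{H^s}\le C_r|u_n|_s.$$

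Since $u_n(0)=1$, the second bound keeps $|u_n|_s$ away from zero. After extraction, it also gives $u_n\to u$ locally uniformly. The functions $\zeta_ru$ are then competitors for $\mathcal I(\xi)$, with $|\zeta_ru|_s\le C$.

Let $\chi$ be a weak $L^2$ limit of $\hat u_n/\sqrt{f_n}$, and $\chi'$ a weak limit of $\widehat{\zeta_ru}/\sqrt{f_\infty}$ as $r\to\infty$. For every multi-index $\mathbf a$ of order $k$, both $\partial^{\mathbf a}u_n$ and $\partial^{\mathbf a}(\zeta_ru)$ tend to $\partial^{\mathbf a}u$ as distributions. Since $|\omega^{\mathbf a}|\sqrt{f_n}\le C|\omega|^{k-s}$, we obtain $\omega^{\mathbf a}\sqrt{f_\infty}\,(\chi-\chi')=0$. Thus $\chi=\chi'$.

The competitors form a convex set, so Mazur's lemma gives $\mathcal I(\xi)\le\|\chi\|_{L^2}^2\le\liminf\|u_n\|^2_{(n)}$. ∎

Assume statement 1 and let $K_1,K_2\in\mathcal S_\nu$. It suffices to argue along a subsequence on which both rescaled densities converge. Lemma D.2 applies to $\Pi$-almost every $\xi$, for every model $K_2+tK_1$. By (4), $(e/c^2)(\xi_n)$ then has a limit depending only on $\xi$ whenever $\xi_n\to\xi$. Moreover $e/c^2$ lies between two positive constants. By (2), (3) and the extended continuous mapping theorem, $\mathbb E\hat\sigma^2$ and $\mathbb E\sigma_*^2$ have the same positive limit.

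By Lemma A.2, it remains to show that the variances vanish under $K_2$. For ML the variance is $2/n$. For CV it is $2n^{-2}\sum_{i,j}r_{ij}^2$, where $r_{ij}$ is the correlation of two Leave-One-Out errors. For $i\ne j$, $1-r_{ij}^2$ is the ratio of the Kriging variances at $x_i$ with and without $x_j$. For random $i,j$, these two configurations converge jointly in law to the same limit, by Lemma A.1(b). Lemma D.2 shows that the ratio tends to one.

For $\sigma_*^2$, argue in the same way with two independent prediction points, adding the second to the DOE. This proves statement 4, of which statement 5 is a special case. ∎

### D.2. Theorem 3.1, 5 ⇒ 1

Let $K_0(z)=e^{-|z|}$. For isotropic $K\in\mathcal S_{1/2}$, put

$$J_n(K)=(R_n-P_n)\big(\log(c_K^2/c_{K_0}^2)\big),$$

the variances being computed after rescaling. By Lemma A.3, $J_n(K)\to0$.

Let $E_r(x)=re^{-|x|/r}$. Its spectral density is a dimensional constant times $(r^{-2}+|\omega|^2)^{-(d+1)/2}$, so it increases with $r$.

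**Step 1: covariances at the scale of the DOE.** Call $V\in\mathcal S_{1/2}$ a *base* if it is isotropic and $V-K_0$ has a nonnegative, compactly supported spectral density. For $\psi\in\mathcal E\cup\{0\}$, let $\psi^{[n]}=h\psi(\cdot/h)$. This covariance becomes $\psi$ after rescaling.

*Claim.* For any such $\psi,\psi'$ and any $\epsilon>0$, there is a base $V$ such that

$$|J_n(V+\psi^{[n]})-J_n(V+\psi'^{[n]})|\le\epsilon\qquad\text{for all large }n.\tag{9}$$

Suppose not, and start from $V_0=K_0$. Given a base $V_{j-1}$, there are arbitrarily large $n_j$ and $\psi_j\in\{\psi,\psi'\}$ with $|J_{n_j}(V_{j-1}+\psi_j^{[n_j]})|>\epsilon/2$.

For fixed $n$, dominated convergence shows that $J_n$ is continuous under uniform convergence of covariances lying between $K_0$ and a fixed multiple of $K_0$. We may therefore multiply the spectral density of $\psi_j^{[n_j]}$ by $\zeta_{L_j}$, with $L_j>L_{j-1}$ large, and obtain a base $V_j$ with $|J_{n_j}(V_j)|>\epsilon/2$.

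The ratio $q_n$ of the spectral density of $\psi^{[n]}$ to that of $K_0$ satisfies

$$q_n+(1+|\omega|)|\nabla q_n|\le C\min\{1,\,h(1+|\omega|)\},$$

and likewise for $\psi'$. Require $n_j^{-1/d}(1+L_{j-1})\le2^{-j}$. Then $V_j$ converges to an isotropic $V_\infty\in\mathcal S_{1/2}$, with constants that do not depend on the choices made. The variance added at stage $j$ is $O(n_j^{-1/d})$. So, if the $n_j$ grow fast enough, $|J_{n_j}(V_\infty)|\ge\epsilon/4$ for all $j$. This contradicts $J_n(V_\infty)\to0$ and proves the claim.

**Step 2: there are no clusters and no large holes.** Let $\rho(\xi)$ be the distance from the origin to $\xi$. A union bound gives $P_n(\rho<t)\le Ct^d$. In any ordering of $X_n$, the points farther than $t$ from all their predecessors are $t$-separated. Packing thus gives $R_n(\rho>t)\le Ct^{-d}+C/n$, for both estimators.

A bump function and scaling give $c^2_{E_r}\ge a\min(\rho,r)$, with $a>0$ depending only on $d$. A rescaled base $\tilde V$ satisfies

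$$\tilde V\succeq E_{1/h},\qquad\tilde V(0)-\tilde V(x)\le|x|+C_Vh|x|^2,\tag{10}$$

with $C_V=0$ for $V=K_0$. For $M\ge2$ and $r\le1/h$, put $\Lambda=\log(c^2_{\tilde V+ME_r}/c^2_{\tilde V})$. Then $0\le\Lambda\le\log(1+M)$.

Suppose that $\xi\ne\emptyset$ and $C_Vh\rho\le1$. Then $\rho\le\sqrt d/h$, and prediction by the nearest point gives $c^2_{\tilde V}\le4\rho$ and $c^2_{\tilde V+ME_r}\le4\rho+2Mr$. Hence

$$\Lambda\ge\log M-C\ \text{ if }\rho\le r,\qquad\Lambda\le C\ \text{ if }\rho\ge Mr,$$

where $C$ depends only on $d$. Therefore, if $|(R_n-P_n)(\Lambda)|\le1$ and the event $C_Vh\rho>1$ is negligible,

$$R_n(\rho\le r)\le P_n(\rho<Mr)+\frac C{\log M}+o(1).\tag{11}$$

Apply (11) first with $V=K_0$ and $r=M^{-2}/h$. This is legitimate because $K_0+ME_{M^{-2}}$ is a fixed element of $\mathcal S_{1/2}$. Letting $n\to\infty$ and then $M\to\infty$ shows that $h\rho\to0$ in $P_n$-probability. The same holds under $R_n$ by packing. So the event $C_Vh\rho>1$ is negligible for every base.

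By (9), inequality (11) now holds for all fixed $r$ and $M$. The choice $r=M$ shows that $\rho$ is tight under $P_n$. The choice $r=M^{-2}$ shows that $1/\rho$ is tight under $R_n$. It is also tight under $Q_n$, since $Q_n(\rho\le r)\le2R_n(\rho\le r)$.

Let $P$ be a limit point of $P_n$. It gives no mass to the empty configuration, so it is carried by infinite ones. Apply Lemma A.1(a) to continuous functions of $\rho$ that vanish near zero. This gives $Q(\rho>0)=1$, so $P$ is simple with intensity one. By Lemma A.1(b), $R_n\to R$, where $R=Q$ or $TQ$. Both $P$ and $R$ are carried by simple infinite configurations that avoid the origin.

**Step 3: recovering a nugget.** Fix $\phi\in\mathcal E$ and $t\in(0,1)$, and let $\theta_j(x)=e^{-j|x|}$. Apply (9) to $j(\phi+\theta_j)$ and $j(t\phi+\theta_j)$ with $\epsilon=1/j$, obtaining a base $V_j$. In the subsequence defining $P$, choose increasing $n_j$ so large that (9) holds and $C_{V_j}h\le1$. Set

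$$K^{(j)}=\phi+\theta_j+\tilde V_j/j,\qquad K'^{(j)}=t\phi+\theta_j+\tilde V_j/j.$$

Then $(R_{n_j}-P_{n_j})\big(\log(c^2_{K^{(j)}}/c^2_{K'^{(j)}})\big)\to0$, and the integrand lies in $[0,\log(1/t)]$.

Let $\xi_j\to\xi$, with $\xi$ simple, infinite and avoiding the origin. We show that $c^2_{K^{(j)}}(\xi_j)\to1+v_\phi(\xi)$.

For the upper bound, take a finite, nearly optimal predictor for $\phi+\delta$ on $\xi$. Its weights can be made to sum to one at arbitrarily small cost, by spreading the missing weight over many mutually distant points. Transport these weights to $\xi_j$. By (10), the contribution of $\tilde V_j/j$ to the error vanishes. That of $\theta_j$ tends to the contribution of the nugget.

For the lower bound, use $c^2_K(\xi_j)=\sup\{2w(0)-\|w\|_K^2:\ w|_{\xi_j}=0\}$. Take a compactly supported $u$ in (5). Take also a compactly supported $b$ with $b(0)=1$ and $\|b\|^2_{\theta_1}\le1+\epsilon$, for instance $\zeta_r\theta_1$ with $r$ large. Put

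$$u_j=b(j\,\cdot)-\sum_{x\in\xi_j}u(x)\,b\big(j(\cdot-x)\big).$$

For large $j$, $u+u_j$ vanishes on $\xi_j$ and equals $u(0)+1$ at the origin. Its squared $K^{(j)}$-norm is at most $\|u\|_\phi^2+\|u_j\|^2_{\theta_j}$. The cross terms in the last norm vanish by the Riemann–Lebesgue lemma, so

$$\limsup_j\|u_j\|^2_{\theta_j}\le(1+\epsilon)\Big(1+\sum_{x\in\xi}u(x)^2\Big).$$

Letting $\epsilon\to0$ and using (5) gives the lower bound.

The same limit holds with $t\phi$ in place of $\phi$. By the extended continuous mapping theorem,

$$(R-P)\Big(\log\frac{1+v_\phi}{1+v_{t\phi}}\Big)=0.$$

Let $t\to0$. Proposition 3.3(a) or (b) gives $P=\Pi$. ∎

## Appendix E. Proof of Proposition 5.1

**Concentration.** Let $G(\xi)=\exp(-\sum_{x\in\xi}b(x))$, with $b\ge0$ continuous and compactly supported. Countably many such functions determine weak convergence. Moving one point of the DOE changes $P_n(G)$ by $O(1/n)$. For independent points, the Azuma–Hoeffding inequality gives

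$$\mathbb P\big(|P_n(G)-\mathbb EP_n(G)|>\epsilon\big)\le2e^{-c_G\epsilon^2n}.\tag{12}$$

The same bound holds for a Latin hypercube, by the argument of Maurey (1979). Reveal the $dn$ permutation entries and the $dn$ positions within strata one at a time. Two outcomes of one step can be coupled so that the final DOEs differ in at most two points.

**(a)** Given $hU=z$, the Poisson approximation of the binomial law shows that $X_n-U$ converges in law to $\Pi_{p(z)}$. Integrate in $z$, then apply (12) and the Borel–Cantelli lemma. If $z$ is uniform, $-\log z_1$ is exponential with mean one.

**(b)** Let $(n)_k=n(n-1)\cdots(n-k+1)$. The $k$-th factorial moment density of a rescaled Latin hypercube is

$$\big(n^k/(n)_k\big)^{d-1}\tag{13}$$

on tuples of $\mathcal X_n$ that share no stratum, and zero elsewhere. The strata have width $n^{1/d-1}\to0$. By the method of moments, $\mathbb EP_n\to\Pi_1$. If $\log N_n=o(n)$, a union bound in (12) and the Borel–Cantelli lemma give $P_n\to\Pi_1$ almost surely, whatever the selection rule.

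Now suppose that $\log N_n\ge\epsilon n$ along a subsequence. We show that, for some $r>0$ and all large $n$, one rescaled Latin hypercube is $r$-separated with probability at least $e^{-\epsilon n/2}$.

Call two points *close* if their sup-distance is less than $r$. The *tube* of a point is the set of points whose first $d-1$ coordinates are within $r$ of its own. With probability at least $1/2$, for a constant $C$ depending only on $d$:

- at most $m=\lceil Cr^dn\rceil$ points have a close neighbour;
- every tube contains at most $Cr^{d-1}n^{1/d}$ points.

Both facts follow from (13) and Markov's inequality. For the first take $k=2$. For the second take $k=\lceil2\log n\rceil$, with a union bound over a grid of side $r$ in the first $d-1$ coordinates.

There is therefore a deterministic set $S$ of $m$ indices such that, with probability at least $\frac12\binom nm^{-1}$, the tube bound holds and $S$ contains all points with a close neighbour.

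For each $i\in S$ in turn, exchange the last coordinate of point $i$ with that of an independent uniformly chosen point. This preserves the law of the Latin hypercube and the tubes. An interval of length $2r$ contains at most $3rn^{1-1/d}$ last coordinates. Hence at most $C'r^dn+o(n)$ choices leave one of the two moved points with a close neighbour. For small $r$, each exchange avoids this with conditional probability at least $1/2$. If all exchanges do so, no close pair remains.

The probability of separation is thus at least $2^{-m-1}\binom nm^{-1}$, which exceeds $e^{-\epsilon n/2}$ for small $r$. The probability that none of the $N_n$ samples is separated is at most $\exp(-e^{\epsilon n/2})$. So the selected DOE is almost surely $r$-separated for all large $n$ in the subsequence, and part (c) applies.

**(c)** Under both $\Pi_1$ and $\Pi_{\exp}$, arbitrarily large empty balls and arbitrarily close pairs have positive probability. This excludes the first two types of DOE, and sparse grids when $d=1$.

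For $d\ge2$, the sparse grid of level $l$ consists of the points whose coordinates have dyadic levels $l_j\ge1$ with $\sum_jl_j\le l+d-1$. Each vector of levels contributes $2^{\sum_j(l_j-1)}$ points, so $n\asymp2^ll^{d-1}$. A proportion of the points bounded away from zero have $l_1\ge2l/3$. Each of these has a neighbour within $2^{-2l/3}=o(h)$. By Lemma A.1(b), this is incompatible with convergence to $\Pi_1$ or $\Pi_{\exp}$. ∎
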